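\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\pa{{\rm pa}}
\def\NN{{\rm NN}}
\def\TV{{\rm TV}}
\def\Cov{{\rm Cov}}
\DeclareMathOperator{\rank}{rank}

\title{Which Distributions Can a U-Net Denoise?\\ A Converse via Signed Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-Nets with few channels can denoise generative hierarchical models, because they can run belief propagation. This leaves open what else they can denoise.

We answer this question for pixels with $S$ values. If U-Nets with $C$ channels and arbitrary continuous blocks approximate the Bayes denoiser of a distribution uniformly to every accuracy, then the distribution is a hierarchical model with $S^C$ hidden states and possibly negative weights. The bound is sharp, and every such signed model is denoised exactly by a U-Net whose channel count does not depend on the dimension $d$. Removing the signs, up to a small error in total variation, costs a number of states polynomial in $d$, and this is unavoidable. We extend the converse to arbitrary wiring through a dimension-free inequality: if the posterior cross-covariance of two complementary sets of pixels always has rank at most $\rho$, then their joint probability table has rank at most $S^{13\rho}$. Finally, the converse fails for mean-square error. A diffusion model with a one-channel U-Net at each noise level can generate a distribution that is far from every hierarchical model with $\exp(d^c)$ states.
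\end{abstract}

\section{Introduction}

The U-Net \cite{RFB} is a standard architecture for denoising and diffusion modeling. Mei \cite{Mei} explained its design by means of generative hierarchical models (GHMs), in which the pixels are the leaves of a tree of hidden variables. The Bayes denoiser of a GHM is computed by belief propagation, whose two sweeps match the encoder and the decoder. Later work extended this approach to transformers and multimodal data \cite{OLCM}. Such results start from a hierarchical model and construct a network. They do not say how much of the network's ability the model accounts for. A channel carries a real number and a block can be any continuous function, so the same networks might also denoise distributions with no hierarchical description.

This paper starts from the network and recovers the model. We show that:
\begin{center}
\emph{A distribution has a U-Net denoiser with boundedly many channels if and only if\\ it is a hierarchical model with boundedly many states and weights of either sign.}
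\end{center}
Section~\ref{sec:model} defines these signed models. Section~\ref{sec:tree} proves the characterization, with sharp bounds in both directions, for U-Nets wired along a tree as in \cite{Mei}. It also shows that every such U-Net attaining the Bayes risk encodes the belief propagation messages, and it bounds the cost of removing the signs from above and below. Section~\ref{sec:general} contains our main technical result, which bounds the rank of a distribution by the rank of its posterior cross-covariances. This extends the converse to overlapping convolutions, stacked U-Nets, and any other network with a narrow cut.

The guarantees of \cite{Mei} come in two forms, uniform approximation and mean-square risk, and the characterization concerns the first. In Section~\ref{sec:general} we show that it has no analogue for the second, even when the error is exponentially small at every noise level. A diffusion model can run belief propagation on a different small GHM at each time, and thereby generate a distribution that is far from all of them.

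\section{The signed generative hierarchical model}\label{sec:model}

Fix a rooted tree with $d$ leaves, all at layer $L$, in which every internal node has at least two children. We write $\pa(v)$ and $\cC(v)$ for the parent and the children of $v$. Let $A_v$ be the set of leaves in the subtree of $v$, and let $B_v$ be the set of remaining leaves. Each leaf $i$ carries a pixel $x_i\in[S]$, where $S\ge2$.

Let $\mu$ be an arbitrary probability distribution on $[S]^d$. Its Bayes denoiser is
\[
m_\mu(z)=\E[x\mid z],\qquad z=x+g,\quad (x,g)\sim\mu\otimes\mathcal N(0,I_d).
\]

\paragraph{The signed model.} We call $\mu$ a \emph{signed GHM with $R$ states} if there are real-valued functions $\psi_v$ with
\begin{equation}\tag{S-GHM}\label{eq:ghm}
\mu(x)=\sum_{y}\ \prod_{v\text{ internal}}\psi_v\big(y_v,y_{\cC(v)}\big).
\end{equation}
The sum is over $y_v\in[R]$ at the internal nodes, and $y_i=x_i$ at the leaves. If all $\psi_v$ are nonnegative, $\mu$ is a \emph{GHM with $R$ states}.

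The model of \cite{Mei} has three further conditions. Its potentials factorize over the children. This can always be arranged by taking the tuple $y_{\cC(v)}$ as the state of $v$, which gives at most $\max(R,S)^{|\cC(v)|}$ states. Its potentials are also bounded away from zero and shared within each layer. We impose neither condition, and we likewise do not require our networks to share weights.

\paragraph{Ranks.} For a partition $(A,B)$ of the pixels, let $r_A(\mu)$ be the rank of the matrix $(\mu(x_A,x_B))_{x_A,x_B}$. Let $r(\mu)$ be the maximum of $r_{A_v}(\mu)$ over non-root nodes $v$. Signed GHMs are the hierarchical Tucker format of numerical analysis, and the following fact is standard \cite{HK}. We recall its proof in Appendix~\ref{app:prelim}.

\begin{lemma}[Signed GHMs and ranks]\label{lem:HT}
Let $R\ge S$. Then $\mu$ is a signed GHM with $R$ states if and only if $r(\mu)\le R$.
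\end{lemma}

\section{The warm-up problem: U-Nets wired along a tree}\label{sec:tree}

\paragraph{The U-Net architecture.} A U-Net with $C\ge1$ channels has an encoder activation $q_v\in\R^C$ and a decoder activation $u_v\in\R^C$ at each non-root node. With $u_{\rm root}=0$, it computes
\begin{equation}\tag{UNet}\label{eq:unet}
\begin{aligned}
q_v&=E_v(z_v), && v\text{ a leaf},\\
q_v&=E_v(q_{\cC(v)}), && v\text{ internal},\\
u_v&=U_v\big(u_{\pa(v)},\,q_{\cC(\pa(v))}\big),\\
m_\NN(z)_v&=O_v(u_v,z_v), && v\text{ a leaf}.
\end{aligned}
\end{equation}
The blocks $E_v,U_v,O_v$ are arbitrary functions, continuous on the set of arguments that they receive. The second arguments of $U_v$ and $O_v$ are the long skip connections.

\begin{remark}[Relation to ReLU U-Nets]
The network of \cite{Mei} is an instance of \eqref{eq:unet} with $C=S$, whatever its hidden width and weights. All our necessary conditions therefore apply to it. Conversely, continuous blocks can be approximated by ReLU networks on compact sets, and sum pooling can pass on $q_{\cC(v)}$ by giving the children disjoint channels.
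\end{remark}

\paragraph{The characterization.} We call the posterior $\mu(x_{B_v}=\cdot\mid z_{A_v})$ the \emph{message} of $v$. Up to scaling and a choice of basis, it is the belief propagation message of a minimal representation \eqref{eq:ghm}; see Section~\ref{sec:strategy1}.

\begin{theorem}[Distributions denoised by U-Nets]\label{thm:tree}
Let $\mu$ be any distribution on $[S]^d$.
\begin{itemize}
\item[(a)] Suppose that on some nonempty open set, $m_\mu$ is a uniform limit of U-Nets with $C$ channels. Then $r(\mu)\le S^C$, so $\mu$ is a signed GHM with $S^C$ states.
\item[(b)] If $r(\mu)\le C+1$, then some U-Net with $C$ channels equals $m_\mu$ on $\R^d$. The same holds at every other noise level.
\item[(c)] If a U-Net with any number of channels attains the Bayes risk $\E\|x-m_\mu(z)\|_2^2$, then the message of each non-root node $v$ is a function of the activation $q_v$.
\end{itemize}
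\end{theorem}

We prove Theorem~\ref{thm:tree} in Appendix~\ref{app:tree}.

\begin{remark}[Both bounds are sharp]\label{rmk:sharp}
Place $C$ independent uniform symbols in $A_v$, place copies of them in $B_v$, and make all other pixels constant. Then $r(\mu)=S^C$. One channel per pair suffices, since each pixel needs only the noisy value of its partner.

Next let $\mu$ be uniform on $C+2$ points whose restrictions to $A_v$ are affinely independent, and likewise for $B_v$. Then $r(\mu)=C+2$. The Jacobian of $(m_\mu)_{B_v}$ in $z_{A_v}$ is $\Cov(x_{B_v},x_{A_v}\mid z)$, which has rank $C+1$. By Lemma~\ref{lem:BU} below, $C$ channels do not suffice.
\end{remark}

\paragraph{The cost of removing the signs.} Negative weights can be traded for more states, but the number of states must then grow with $d$.

\begin{theorem}[Signed and unsigned models]\label{thm:signs}
\leavevmode
\begin{itemize}
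\item[(a)] If $r(\mu)\le R$ and $\varepsilon>0$, there is a GHM $\nu$ with at most $(1+4d/\varepsilon)^{R-1}$ states and $\TV(\mu,\nu)\le\varepsilon$.
\item[(b)] For $S=2$ and the binary tree with $d\ge4$ leaves, there is a distribution $\mu$ whose denoiser is a U-Net with two channels, such that every GHM $\nu$ with $\TV(\mu,\nu)\le1/16$ has at least $\frac1{17}\sqrt{d/\log_2d}$ states.
\end{itemize}
\end{theorem}

\paragraph{Finite accuracy.} Theorem~\ref{thm:tree}(a) assumes nothing about the blocks beyond continuity, and it needs the error to tend to zero. For binary pixels and Lipschitz networks, an inverse polynomial error already gives a conclusion.

\begin{proposition}[A converse at finite accuracy]\label{prop:finite}
Let $S=2$, and suppose that a U-Net satisfies $\sup_{z\in\R^d}\|m_\NN(z)-m_\mu(z)\|_\infty\le\delta$ for some $\delta>0$. Suppose that each $q_v$ takes values in $[-1,1]^C$, and that for fixed $z_{B_v}$ the outputs on $B_v$ are $\Lambda$-Lipschitz in $q_v$ for the sup norms, with $\Lambda>0$. Then there is a GHM $\nu$ with $\lceil2\Lambda/\delta\rceil^C$ states and $\TV(\mu,\nu)\le3d^2\delta$.
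\end{proposition}

Theorem~\ref{thm:signs} and Proposition~\ref{prop:finite} are proved in Appendix~\ref{app:signs}.

\subsection{Proof strategy: a low-dimensional family of messages has a small span}\label{sec:strategy1}

We work with the polynomial
\begin{equation}\label{eq:Z}
Z(w)=\sum_x\mu(x)\,e^{-\|x\|_2^2/2}\prod_iw_i^{x_i-1},\qquad\text{for which}\qquad m_\mu(z)_i=1+w_i\,\partial_i\log Z(w)\quad\text{at }w=e^z.
\end{equation}
It has degree at most $S-1$ in each variable. For a partition $(A,B)$, write $w=(a,b)$. The coefficient matrix of $Z$ is the probability table of $\mu$ with its rows and columns rescaled. Hence
\begin{equation}\label{eq:fg}
Z(a,b)=\langle f(a),g(b)\rangle,
\end{equation}
where each of $f$ and $g$ consists of $r_A(\mu)$ linearly independent polynomials of degree at most $S-1$ in each variable. When $A=A_v$, the vector $f(a)$ is the unnormalized belief propagation message of $v$. The coefficients of $Z(a,\cdot)$ show that $f(a)$, taken up to scaling, and $\mu(x_B=\cdot\mid z_A)$ determine each other.

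If the message passes through $C$ channels, the Borsuk--Ulam theorem shows that $f(a)$ has at most $C$ degrees of freedom up to scaling. For general functions this says nothing about the linear span, since a curve can span a space of any dimension. Here the degree bound helps. We show that derivatives in just $C$ of the variables span all derivatives of $f$, and at most $S^C$ of these are nonzero.

\section{General architectures and diffusion}\label{sec:general}

The preceding argument uses the fact that $q_v$ depends on $z_{A_v}$ alone. This fails for standard convolutions and for stacked U-Nets, in which information crosses a cut repeatedly in both directions.

\paragraph{Networks with a narrow cut.} A map $m:\R^d\to\R^d$ \emph{sends $C$ numbers into $A$} if
\[
m(z)_A=D\big(z_A,E(z)\big)
\]
for some continuous $E:\R^d\to\R^C$ and some function $D$. The map $E$ may depend on the whole input, and there is no limit on the information that leaves $A$.

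\begin{theorem}[Cross-covariance rank controls the rank of a distribution]\label{thm:general}
Let $\mu$ be any distribution on $[S]^d$, let $(A,B)$ be a partition of the pixels, and put $\rho=\max_z\rank\Cov(x_A,x_B\mid z)$. Then
\[
\rho+1\ \le\ r_A(\mu)\ \le\ S^{13\rho}.
\]
In particular, if on some nonempty open set $m_\mu$ is a uniform limit of maps that send $C$ numbers into $A$, then $r_A(\mu)\le S^{13C}$.
\end{theorem}

We prove Theorem~\ref{thm:general} in Appendix~\ref{app:general}. By Remark~\ref{rmk:sharp}, the constant $13$ cannot be replaced by a number below $1$.

\begin{remark}[Consequences for other architectures]
In each case below we assume that the networks approximate $m_\mu$ as in Theorem~\ref{thm:general}.
\begin{itemize}
\item Let the encoder and the skip connections in \eqref{eq:unet} have any width, and let the decoder have $C$ channels. Only $u_v$ enters $A_v$, so $\mu$ is a signed GHM with $S^{13C}$ states.
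\item A stack of $k$ U-Nets with $C$ channels on the same tree sends $kC$ numbers into each $A_v$. By Theorem~\ref{thm:tree}(b), a single U-Net with $S^{13kC}$ channels then computes $m_\mu$, whatever the value of $d$.
\item Consider a standard one-dimensional U-Net with $C$ channels, overlapping filters of width $k$, and $O(\log d)$ layers. Each layer sends $O(kC)$ numbers into an interval. So $\mu$ is a signed GHM with $d^{O(kC\log S)}$ states, on any tree whose sets $A_v$ are intervals.
\end{itemize}
\end{remark}

\paragraph{Connection to diffusion models.} In the stochastic localization form of diffusion used in \cite{Mei}, one observes $z_t=tx+\sqrt t\,g$. For each $t>0$, a network is fitted in mean square to $m_{\mu,t}(z)=\E[x\mid z_t=z]$. Accuracy at all times yields an accurate sampler, so one might expect it to force hierarchical structure as well. The next theorem shows that it does not, even when each network is plain belief propagation on a two-state model.

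\begin{theorem}[No converse in mean square]\label{thm:time}
Let $S=2$ and let the tree be binary. There is a constant $c>0$ such that, for all large $d=2^L$, there are a distribution $\mu$ and two-state GHMs $(\nu_t)_{t>0}$, piecewise constant in $t$, with the following properties.
\begin{itemize}
\item[(a)] For every $t>0$, we have $d^{-1}\,\E_{x\sim\mu,\,g}\|m_{\mu,t}(z_t)-m_{\nu_t,t}(z_t)\|_2^2\le2^{-d^{1/4}}$.
\item[(b)] Every signed GHM $\nu$ with at most $\exp(d^c)$ states has $\TV(\mu,\nu)\ge1/4$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:time} in Appendix~\ref{app:time}.

\begin{remark}[One channel generates $\mu$]
By Theorem~\ref{thm:tree}(b), each $m_{\nu_t,t}$ is a U-Net with one channel. Run ${\rm d}z_t=m_{\nu_t,t}(z_t)\,{\rm d}t+{\rm d}B_t$ from zero until $T=d$, and round $z_T/T$ to $\{1,2\}^d$. With the drift $m_{\mu,t}$ the process has the law of $tx+B_t$, and rounding recovers $x$ except with probability at most $de^{-d/8}$. By Girsanov's theorem, changing the drift costs at most $d^22^{-d^{1/4}}$ in relative entropy. The output is therefore within $\exp(-\Omega(d^{1/4}))$ of $\mu$ in total variation.
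\end{remark}

\subsection{Proof strategy: a nonlinear skeleton formula, and reusing a channel over time}

A matrix of rank $\rho$ can be recovered from $\rho$ of its rows and $\rho$ of its columns; this is the skeleton decomposition \cite{GTZ}. For Theorem~\ref{thm:general} we prove a nonlinear version. If $F=\log Z$ has a mixed Hessian of rank $\rho$, then locally $F(a,b)$ is the critical value of
\[
(s,t)\mapsto F(a,t)+F(s,b)-F(s,t),
\]
where $s$ and $t$ range over coordinate slices of dimension $\rho$. Lagrange inversion turns this into an expansion of $Z$ as a sum of products $U(a)V(b)$. At most $(2e(1+p/\rho))^{2\rho}$ of them contribute to the Taylor coefficients of degree at most $p$ on each side. On the other hand, at a generic point the full rank $R$ of $Z$ is already visible at degree $p=(S-1)\log_SR$. So $R$ is at most a power of its own logarithm, and solving this inequality gives the bound.

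For Theorem~\ref{thm:time}, the two halves of the image share $k=d^{\Omega(1)}$ independent bits, which forces rank about $2^k$. Using channel polarization \cite{Arikan}, we encode each bit so that it passes from undetectable to nearly certain within its own interval of time. Before that interval neither half knows anything about the bit, and afterwards both halves know it. At any time, at most one bit needs a channel.

\section{Further related work}

\paragraph{Networks that implement belief propagation.} The closest work is \cite{Mei}. Theorem~\ref{thm:tree}(b) extends its construction to signed weights by ordinary tensor network contraction, and our contribution lies in the reverse direction. Belief propagation was used to study diffusion on hierarchical data in \cite{SFW}. Evidence that trained transformers represent its messages appears in \cite{GMMS,Doshi}. Theorem~\ref{thm:tree}(c) proves a statement of this kind for every Bayes-optimal U-Net.

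\paragraph{Architecture and the generated distribution.} Kamb and Ganguli \cite{KG} analyze the samples produced by local, equivariant denoisers. Levine and Weiss \cite{LW} describe the distributions generated by linear, polynomial and bottleneck denoisers, and study U-Nets empirically. Their bottleneck result confines the samples to a low-dimensional set. Skip connections remove that restriction, and Theorem~\ref{thm:tree} identifies the restriction that remains.

\paragraph{Ranks of neural networks.} Convolutional arithmetic circuits are hierarchical tensor decompositions by construction \cite{CSS}. For nonlinear networks that evaluate a function of discrete inputs, bounds on rank or entanglement depend on the number of nonlinearities \cite{Paul} or on the degree of the decoder \cite{WPF}. Some such restriction is needed there, since one real channel can encode a whole discrete input \cite{WPF}. Our rank bounds involve only the number of channels, because a denoiser acts on a continuum of inputs.

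\paragraph{Mixed Hessians.} Abelson \cite{Abelson} used the rank of the mixed Hessian to bound the communication of smooth protocols; see \cite{BDHLM} for recent developments. The use of the Borsuk--Ulam theorem for merely continuous encoders comes from the theory of nonlinear widths \cite{DHM}. Li et al.\ \cite{Li} show, under an affine score assumption, that a low-dimensional latent separator forces a low-rank cross-Hessian of the log-density. Theorem~\ref{thm:general} goes from the Hessian to a latent representation, with no model assumed. Lemma~\ref{lem:pivot} is a variant of the classical argument with generalized Wronskians; see \cite{BD}.

\paragraph{Signed models and critical windows.} Finite rank does not imply a finite hidden Markov representation \cite{FR}, and exact separations between signed and nonnegative tensor networks are proved in \cite{Glasser}. Our example in Theorem~\ref{thm:signs}(b) uses rotations, as the classical examples do, and its separation persists at constant total variation error. Short time intervals in which a feature is decided are studied in \cite{LC}, and for random codebooks in \cite{CW}. Theorem~\ref{thm:time} places polynomially many such intervals side by side, using the potential function method for polarization \cite{HAU,GX}.

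\section{Conclusions and Discussions}

Under uniform approximation, hierarchical models account for everything that U-Nets with boundedly many channels can denoise, once negative weights are allowed. The underlying rank bound holds for any architecture with a narrow cut. Under mean-square approximation, a diffusion model can go far beyond this class by using the same channel for different purposes at different times.

Several questions remain open. We do not know whether the constant $13$ can be lowered to $1$. Our converse at finite accuracy covers only binary pixels and tree wiring. It would also be useful to test whether trained U-Nets reassign their channels across noise levels as in Theorem~\ref{thm:time}.

\begin{thebibliography}{99}
\small
\bibitem{Abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 1980.
\bibitem{Arikan} E. Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inf. Theory}, 2009.
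\bibitem{BDHLM} M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.
\bibitem{BD} A. Bostan and P. Dumas. Wronskians and linear independence. \emph{Amer. Math. Monthly}, 2010.
\bibitem{CW} S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
\bibitem{CSS} N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: a tensor analysis. \emph{COLT}, 2016.
\bibitem{DHM} R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 1989.
\bibitem{Doshi} D. Doshi, W. Zhou, C. E. Wegner, D. J. Korchinski, S. Acevedo, and M. Wyart. A theory of platonic representations in language models. arXiv:2610.07168.
\bibitem{FR} M. Fox and H. Rubin. Functions of processes with Markovian states. \emph{Ann. Math. Statist.}, 1968.
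\bibitem{GMMS} J. Garnier-Brun, M. M\'ezard, E. Moscato, and L. Saglietti. How transformers learn structured data: insights from hierarchical filtering. arXiv:2408.15138.
\bibitem{Gessel} I. Gessel. A combinatorial proof of the multivariable Lagrange inversion formula. \emph{J. Combin. Theory Ser. A}, 1987.
\bibitem{Glasser} I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. arXiv:1907.03741.
\bibitem{Good} I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.}, 1960.
\bibitem{GTZ} S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 1997.
\bibitem{GX} V. Guruswami and P. Xia. Polar codes: speed of polarization and polynomial gap to capacity. \emph{IEEE Trans. Inf. Theory}, 2015.
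\bibitem{HK} W. Hackbusch and S. K\"uhn. A new scheme for the tensor representation. \emph{J. Fourier Anal. Appl.}, 2009.
\bibitem{HAU} S. H. Hassani, K. Alishahi, and R. Urbanke. Finite-length scaling for polar codes. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{KG} M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. \emph{ICML}, 2025.
\bibitem{Korada} S. B. Korada. \emph{Polar codes for channel and source coding}. PhD thesis, EPFL, 2009.
\bibitem{LW} I. Levine and Y. Weiss. Diffusion models, denoiser architecture and creativity. arXiv:2605.16415.
\bibitem{LC} M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. \emph{ICML}, 2024.
\bibitem{Li} Z. Li, R. Cai, F. Xie, et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241.
\bibitem{Mei} S. Mei. U-Nets as belief propagation: efficient classification, denoising, and diffusion in generative hierarchical models. arXiv:2404.18444.
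\bibitem{OLCM} K. Oko, L. Lin, Y. Cai, and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641.
\bibitem{Paul} N. Paul. Bound on entanglement in neural quantum states. arXiv:2510.11797.
\bibitem{RFB} O. Ronneberger, P. Fischer, and T. Brox. U-Net: convolutional networks for biomedical image segmentation. \emph{MICCAI}, 2015.
\bibitem{SFW} A. Sclocchi, A. Favero, and M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. \emph{PNAS}, 2025.
\bibitem{WPF} T. Wang, N. Paul, and L. Fu. Entangling power of neural networks. arXiv:2608.05293.
\end{thebibliography}

\appendix

\section{Technical preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:HT}]
In \eqref{eq:ghm}, fixing $y_v$ separates $x_{A_v}$ from $x_{B_v}$. Hence $r_{A_v}(\mu)\le\max(R,S)=R$.

Conversely, for internal $v$ let $V_v$ be the span of the functions $\mu(\cdot,x_{B_v})$ on $[S]^{A_v}$. At the root this is the span of $\mu$. For a leaf let $V_v=\R^S$. Fixing all pixels outside $A_c$ in an element of $V_v$ gives an element of $V_c$, for each child $c$. Hence $V_v\subseteq\bigotimes_{c\in\cC(v)}V_c$. Choose bases, with the standard basis at the leaves, and let $\psi_v$ express the basis of $V_v$ in the product basis. Padding with zeros gives \eqref{eq:ghm}.
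\end{proof}

\begin{lemma}[Continuous bottlenecks bound the Jacobian rank]\label{lem:BU}
Let $G$ be a $C^1$ map on an open set $O\subseteq\R^n$. Suppose that $G$ is a uniform limit of maps $D_k\circ E_k$, with $E_k:O\to\R^C$ continuous. Then the Jacobian of $G$ has rank at most $C$ on $O$.
\end{lemma}

\begin{proof}
Otherwise $G$ is injective on a small $C$-dimensional sphere lying in an affine subspace of dimension $C+1$. By compactness, the images of antipodal points of this sphere are at distance at least some $\eta>0$. By the Borsuk--Ulam theorem, $E_k$ takes equal values at some antipodal pair. So $D_k\circ E_k$ has error at least $\eta/2$ for every $k$, a contradiction.
\end{proof}

\begin{lemma}[Spans of derivatives]\label{lem:pivot}
Let $f=(f_1,\dots,f_R)$ consist of linearly independent real polynomials in $a\in\R^n$, of degree at most $S-1$ in each variable.
\begin{itemize}
\item[(i)] If $f(a),\partial_1f(a),\dots,\partial_nf(a)$ span a space of dimension at most $C+1$ for all $a$ in a nonempty open set, then $R\le S^C$.
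\item[(ii)] For all $a$ outside a proper algebraic subset, the vectors $\partial^kf(a)$ with $|k|\le(S-1)\log_SR$ span $\R^R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K=\R(a)$ be the field of rational functions. Order the multi-indices $k\in\N^n$ by total degree and then lexicographically. Call $k$ a \emph{pivot} if $\partial^kf$ is not in the $K$-span of the earlier derivatives. The derivatives at $a=0$ span $\R^R$ by linear independence. So the derivatives span $K^R$, and there are exactly $R$ pivots. They all lie in $\{0,\dots,S-1\}^n$.

Suppose that $\partial^kf=\sum_{j<k}c_j\partial^jf$ with $c_j\in K$. Applying $\partial_i$ expresses $\partial^{k+e_i}f$ through the derivatives of orders $j$ and $j+e_i$, all of which precede $k+e_i$. Hence the set of pivots is closed under decreasing a coordinate.

In case (i), the minors of order $C+2$ of $(f,\partial_1f,\dots,\partial_nf)$ vanish identically. So there are at most $C+1$ pivots of degree at most one. One of them is $0$, so at most $C$ unit vectors are pivots. Every pivot is supported on those coordinates, which gives $R\le S^C$.

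For (ii), every pivot $k$ satisfies $\prod_i(1+k_i)\le R$. By concavity, $\log_S(1+k_i)\ge k_i/(S-1)$, so $|k|\le(S-1)\log_SR$. The determinant of the $R$ pivot derivatives is a nonzero polynomial, and (ii) holds off its zero set.
\end{proof}

We also use the multivariate Lagrange inversion formula. Here $[\lambda^k]$ extracts a coefficient.

\begin{lemma}[Lagrange--Good formula \cite{Good,Gessel}]\label{lem:good}
Let $H,G_1,\dots,G_n$ be formal power series in $\lambda=(\lambda_1,\dots,\lambda_n)$ over a commutative $\mathbb Q$-algebra. Let $\lambda(w)$ be the formal solution of $\lambda_i=w_iG_i(\lambda)$. Then
\[
\frac{H(\lambda(w))}{\det\big(\delta_{ij}-w_i\,\partial_jG_i(\lambda(w))\big)}=\sum_{k\in\N^n}w^k\,[\lambda^k]\,H(\lambda)\prod_iG_i(\lambda)^{k_i}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\paragraph{Part (a).} Fix a non-root node $v$ and put $(A,B)=(A_v,B_v)$. We may assume that the open set is a box $O_A\times O_B$. Use the notation of \eqref{eq:Z} and \eqref{eq:fg}, and fix $a=e^{z_A}$ with $z_A\in O_A$. Let
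\[
\mathcal K=\big\{\xi\in\R^A:\ \nabla_b\,\partial_\xi\log Z(a,b)=0\text{ for all }b\in e^{O_B}\big\},
\]
where $\partial_\xi$ is the directional derivative in $a$. This is an intersection of subspaces of $\R^A$, so finitely many points $b_1,\dots,b_n$ suffice to define it.

In \eqref{eq:unet}, the outputs on $B$ depend on $z_A$ only through $q_v$, which is a continuous function of $z_A$ alone. Lemma~\ref{lem:BU} therefore applies to the map
\[
z_A\mapsto\big(m_\mu(z_A,\log b_j)_B\big)_{j\le n}.
\]
By \eqref{eq:Z}, the rank of its Jacobian at the chosen point is the codimension of $\mathcal K$. Hence this codimension is at most $C$.

For $\xi\in\mathcal K$, the ratio $\partial_\xi Z(a,b)/Z(a,b)$ is constant in $b$ on $e^{O_B}$. Since the entries of $g$ are linearly independent, $\partial_\xi f(a)$ is a multiple of $f(a)$. So $f(a)$ and its first derivatives span a space of dimension at most $C+1$. Lemma~\ref{lem:pivot}(i) gives $r_A(\mu)\le S^C$, and Lemma~\ref{lem:HT} completes the proof.

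\paragraph{Part (b).} For a set $A$ of pixels and a function $\ell$ on $[S]^A$, put $M_A\ell=\sum_{x_A}\ell(x_A)\,\mu(x_A,\cdot)$. Let $\ell_A$ be the likelihood of $z_A$, which is positive and factorizes over the pixels. Define
\[
\tilde q_v=M_{A_v}\ell_{A_v},\qquad\tilde u_v=M_{B_v}\ell_{B_v}.
\]
Each lies in a fixed space of dimension $r_{A_v}(\mu)$ and has positive total mass. Let $q_v$ and $u_v$ be their normalizations to mass one. These lie in fixed affine spaces of dimension at most $C$, which we embed in $\R^C$.

The map $(\ell_c)_{c\in\cC(v)}\mapsto M_{A_v}(\bigotimes_c\ell_c)$ is multilinear, and it vanishes whenever $M_{A_c}\ell_c=0$ for some $c$. So $\tilde q_v$ is a fixed multilinear function of $(\tilde q_c)_{c\in\cC(v)}$. The set $B_v$ is the disjoint union of $B_{\pa(v)}$ and the sets $A_c$ of the siblings $c$ of $v$. By the same argument, $\tilde u_v$ is a fixed multilinear function of $\tilde u_{\pa(v)}$ and the siblings' $\tilde q_c$. The first argument is absent when $\pa(v)$ is the root.

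Composing these maps with normalization gives blocks $E_v$ and $U_v$. They are rational functions whose denominators are positive at every argument received. At a leaf, $q_v$ is a continuous function of $z_v$, and
\[
m_\mu(z)_v=\frac{\sum_ss\,u_v(s)\,\ell_{\{v\}}(s)}{\sum_su_v(s)\,\ell_{\{v\}}(s)}.
\]
The noise level enters only through the leaf likelihoods, so the construction works at every noise level.

\paragraph{Part (c).} The network equals $m_\mu$ almost everywhere, and hence everywhere by continuity. Suppose that $z_A$ and $z_A'$ give the same $q_v$, where $A=A_v$, and put $a=e^{z_A}$, $a'=e^{z_A'}$. The outputs on $B_v$ then agree for all $z_{B_v}$. By \eqref{eq:Z}, the polynomials $Z(a,\cdot)$ and $Z(a',\cdot)$ have the same logarithmic gradient, so they are proportional. Comparing coefficients shows that the two messages are equal. \qed

\section{Proofs of Theorem~\ref{thm:signs} and Proposition~\ref{prop:finite}}\label{app:signs}

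For a configuration $\xi$ of $x_{A_v}$ with positive probability, write $P_v(\xi)=\mu(x_{B_v}=\cdot\mid x_{A_v}=\xi)$.

\begin{lemma}[From approximate sufficiency to a GHM]\label{lem:resample}
Suppose that for each internal non-root node $v$ there is a labeling $s_v$ of these configurations by $[N]$, such that $s_v(\xi)=s_v(\xi')$ implies $\TV(P_v(\xi),P_v(\xi'))\le\eta$. Then some GHM $\nu$ with $N$ states has $\TV(\mu,\nu)\le d\eta$.
\end{lemma}

\begin{proof}
Let $K_v$ be the Markov kernel that replaces $x_{A_v}$ by a fresh draw from the marginal of $\mu$ on $A_v$, conditioned on having the same label. It leaves unlabeled configurations unchanged. The law $\mu K_v$ has the same marginal on $A_v$ as $\mu$. Its conditional law given $x_{A_v}=\xi$ is an average of laws $P_v(\xi')$ with $s_v(\xi')=s_v(\xi)$. Hence $\TV(\mu K_v,\mu)\le\eta$.

Draw $x\sim\mu$, apply all the kernels layer by layer from the top, and call the resulting law $\nu$. There are fewer than $d$ kernels, and kernels do not increase total variation. The triangle inequality gives $\TV(\mu,\nu)\le d\eta$.

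Let $y_v$ be the label of $v$ at the time when $K_v$ is applied, and let $y_i$ be the final value of pixel $i$. The tuple $y_{\cC(v)}$ is a function of the fresh draw made at $v$, or of the initial draw if $v$ is the root. Given the past, its law depends only on $y_v$. These conditional laws are nonnegative potentials that represent $\nu$, with a single state at the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}(a)]
The laws $P_v(\xi)$ lie in an affine space of dimension at most $R-1$, and within a total variation ball of radius one. By comparing volumes, a maximal $\varepsilon/(2d)$-separated subset has at most $(1+4d/\varepsilon)^{R-1}$ elements. Label $\xi$ by a nearest element, and apply Lemma~\ref{lem:resample} with $\eta=\varepsilon/d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The likelihood ratio of $x_i=2$ to $x_i=1$ is $e^{z_i-3/2}$. So $z_i=3/2$ carries no information, and letting $z_i\to\pm\infty$ conditions on the value of $x_i$.

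Partition $[-1,1]^C$ into $\lceil2\Lambda/\delta\rceil^C$ cells of diameter at most $\delta/\Lambda$. Given $\xi$, consider the inputs $z_i=3/2+n(2\xi_i-3)$ on $A_v$, and label $\xi$ by a cell that contains $q_v$ for infinitely many $n\in\N$. If $\xi$ and $\xi'$ have the same label, passing to the limit gives
\[
\big\|\E[x_{B_v}\mid x_{A_v}=\xi,z_{B_v}]-\E[x_{B_v}\mid x_{A_v}=\xi',z_{B_v}]\big\|_\infty\le3\delta\qquad\text{for all }z_{B_v}.
\]
Order the pixels of $B_v$. Use $z_{B_v}$ to condition on any prefix that has positive probability under both $P_v(\xi)$ and $P_v(\xi')$, and set its other entries to $3/2$. The two conditional laws of the next pixel then differ by at most $3\delta$. Coupling the pixels one at a time gives $\TV(P_v(\xi),P_v(\xi'))\le3d\delta$. Now apply Lemma~\ref{lem:resample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}(b)]
Let $k$ be the power of two in $[L,2L)$, where $L=\log_2d$. Divide the pixels into $n=d/k$ subtrees with $k$ leaves each. Read the $j$th block as a binary integer $N_j\in\{0,\dots,2^k-1\}$, and put
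\[
\omega_j=e^{2\pi{\rm i}N_j/2^k},\qquad\Omega=\prod_{j\le n}\omega_j,\qquad\mu(x)=2^{-d}\,(1+{\rm Re}\,\Omega).
\]
Under the uniform law, $\Omega$ is a uniform $2^k$th root of unity. So $\mu$ is a distribution and $\E_\mu{\rm Re}\,\Omega=1/2$. The functions $1,\Omega,\overline\Omega$ factorize over the pixels, so $r(\mu)\le3$. By Theorem~\ref{thm:tree}(b), two channels suffice.

Suppose that $\nu$ is a GHM with $R<\frac1{17}\sqrt{d/L}$ states and $\TV(\mu,\nu)\le1/16$. Then $n>144R^2$ and $\E_\nu{\rm Re}\,\Omega\ge3/8$.

\medskip\noindent\textbf{Step 1. Under $\nu$, the hidden states often nearly determine the phases.} Given the states $y=(y_j)$ at the roots of the blocks, the blocks are independent, and the law of block $j$ depends only on $y_j$. Write $\E_\nu[\omega_j\mid y_j]=\kappa_j(y_j)\zeta_j(y_j)$ with $\kappa_j\in[0,1]$ and $|\zeta_j|=1$. Then $\E\prod_j\kappa_j\ge3/8$, so $\prod_j\kappa_j\ge1/8$ with probability at least $1/4$. On that event,
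\[
\E_\nu\Big[\sum_j|\omega_j-\zeta_j(y_j)|^2\ \Big|\ y\Big]=2\sum_j(1-\kappa_j)\le2\log8<9/2.
\]
Put $T(x)=\sum_j\min_s|\omega_j-\zeta_j(s)|^2$, where $s$ ranges over the possible states of $y_j$. Markov's inequality gives $\nu(T\le9)\ge1/8$.

\medskip\noindent\textbf{Step 2. Under $\mu$, the phases are spread out.} Under the uniform law the $\omega_j$ are independent. The probability that $\omega_j$ is within distance $1/(2R)$ of one of $R$ given points of the circle is at most $1/4+R2^{-k}\le1/2$. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$, at least $n/4$ terms of $T$ are at least $1/(4R^2)$. In that case $T\ge n/(16R^2)>9$. Since $\mu$ is at most twice the uniform law, $\mu(T\le9)\le2e^{-n/8}<1/16$.

\medskip
The two steps give $\TV(\mu,\nu)>1/16$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
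Put $R=r_A(\mu)$. The posterior table $P$ of $(x_A,x_B)$ given $z$ has rank $R$. The matrix $P-(P\mathbf1)(\mathbf1^{\sf T}P)$ annihilates both $\ker P$ and $\mathbf1\notin\ker P$, so its rank is at most $R-1$. The cross-covariance is obtained from it by multiplying on the left and on the right. Hence $\rho\le R-1$.

By \eqref{eq:Z}, we have $\Cov(x_A,x_B\mid z)={\rm diag}(a)\,(\nabla_a\nabla_b\log Z)\,{\rm diag}(b)$. So $\rho$ is the largest rank of the mixed Hessian of $\log Z$ on the positive orthant. If $\rho=0$, then $Z$ is a function of $a$ times a function of $b$, and $R=1$.

Let $\rho\ge1$ and $p=\lfloor(S-1)\log_SR\rfloor$. The rank $\rho$ is attained on an open set. Choose a point in it at which Lemma~\ref{lem:pivot}(ii) holds for both $f$ and $g$ in \eqref{eq:fg}, and translate this point to the origin. The matrix
\[
\big(\partial_a^j\partial_b^kZ(0,0)\big)_{|j|,|k|\le p}=\big(\langle\partial^jf(0),\partial^kg(0)\rangle\big)_{|j|,|k|\le p}
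\]
then has rank $R$. Lemma~\ref{lem:taylor} below gives $R\le(2e(1+p/\rho))^{2\rho}$. With $\theta=(\log_SR)/\rho$, this implies
\[
S^{\theta/2}\le2e\big(1+(S-1)\theta\big)\le2e(S-1)(1+\theta).
\]
Suppose that $\theta\ge13$. Then $(S/2)^{\theta/2}\ge(S/2)^2\ge S-1$, so $2^{\theta/2}\le2e(1+\theta)$. This is false at $\theta=13$, where the left side exceeds $90$ and the right side is below $77$. It remains false for larger $\theta$, since $2^{\theta/2}/(1+\theta)$ is increasing there. Hence $R\le S^{13\rho}$.

For the last assertion, fix $z_A$ and apply Lemma~\ref{lem:BU} to $z_B\mapsto m_\mu(z)_A$. This shows that the cross-covariance has rank at most $C$ on an open set. Its minors are analytic in $z$, so $\rho\le C$.
\end{proof}

\subsection{Auxiliary lemmas}

Let $F(a,b)$ be real analytic near the origin, with a mixed Hessian of constant rank $\rho\ge1$. Choose $I\subseteq A$ and $J\subseteq B$ of size $\rho$ such that the $I\times J$ block of the mixed Hessian is invertible at the origin. We regard $s\in\R^I$ and $t\in\R^J$ as points of $\R^A$ and $\R^B$ by padding with zeros. We write $\nabla_I$ and $\nabla_J$ for the gradients in $a_I$ and $b_J$. All statements below are local.

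By the implicit function theorem, there are unique analytic maps $\sigma$ and $\tau$, vanishing at the origin, such that
\begin{equation}\label{eq:crit}
\begin{aligned}
\nabla_JF(s,t)=\nabla_JF(a,t)&\iff s=\sigma(a,t),\\
\nabla_IF(s,t)=\nabla_IF(s,b)&\iff t=\tau(b,s).
\end{aligned}
\end{equation}
Uniqueness gives $\sigma(a,t)=a$ for $a\in\R^I$, and $\tau(b,s)=b$ for $b\in\R^J$. In particular,
\begin{equation}\label{eq:vanish}
\sigma(0,t)=0,\qquad\tau(0,s)=0.
\end{equation}
The system $s-\sigma(a,t)=0$, $t-\tau(b,s)=0$ therefore has identity Jacobian in $(s,t)$ at the origin. Let $s_*(a,b)$ and $t_*(a,b)$ be its analytic solution.

\begin{lemma}[Nonlinear skeleton formula]\label{lem:skeleton}
Near the origin, $F(a,b)=F(a,t_*)+F(s_*,b)-F(s_*,t_*)$.
\end{lemma}

\begin{proof}
Call the right side $\Psi(a,b)$. We show that $F$ and $\Psi$ solve the same first-order equation with the same initial data.

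\medskip\noindent\textbf{Step 1. The equation for $F$.} The triple $(a,\nabla_IF,b_{B\setminus J})$ is an analytic coordinate system. The rows of the mixed Hessian indexed by $I$ span all its rows. So any variation of $b$ that leaves $\nabla_IF$ stationary also leaves $\nabla_aF$ stationary. In these coordinates $\nabla_aF$ therefore does not depend on $b_{B\setminus J}$, and there is an analytic $\varphi$ with
\begin{equation}\label{eq:HJ}
\nabla_aF(a,b)=\varphi\big(a,\nabla_IF(a,b)\big).
\end{equation}

\medskip\noindent\textbf{Step 2. The equation for $\Psi$.} By \eqref{eq:crit}, $(s_*,t_*)$ is a critical point of $F(a,t)+F(s,b)-F(s,t)$. The chain rule gives $\nabla_a\Psi(a,b)=(\nabla_aF)(a,t_*)$. Applying \eqref{eq:HJ} at $(a,t_*)$ shows that $\Psi$ also satisfies \eqref{eq:HJ}. If $a\in\R^I$, then $s_*=a$, and so $\Psi(a,b)=F(a,b)$.

\medskip\noindent\textbf{Step 3. Uniqueness.} Suppose that $\Psi-F$ vanishes to order $k\ge1$ in the variables $a_{A\setminus I}$. Then so does $\nabla_I(\Psi-F)$. By \eqref{eq:HJ}, so does $\partial_{a_i}(\Psi-F)$ for every $i\notin I$. Hence $\Psi-F$ vanishes to order $k+1$. Step 2 gives the case $k=1$, so $\Psi=F$ by induction and analyticity.
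\end{proof}

\begin{lemma}[Rank of Taylor blocks]\label{lem:taylor}
Let $Z(a,b)$ be positive and analytic near the origin, and let $\nabla_a\nabla_b\log Z$ have constant rank $\rho\ge1$. Then for every $p\in\N$,
\[
\rank\big(\partial_a^j\partial_b^kZ(0,0)\big)_{|j|,|k|\le p}\le\binom{2\rho}{\rho}\binom{p+\rho}{\rho}^2\le\big(2e(1+p/\rho)\big)^{2\rho}.
\]
\end{lemma}

\begin{proof}
Take $F=\log Z$, and define
\[
\alpha(a,t)=\frac{Z(a,t)}{Z(\sigma(a,t),t)},\qquad\beta(b,s)=Z(s,b).
\]
Lemma~\ref{lem:skeleton} says that $Z(a,b)=\alpha(a,t_*)\,\beta(b,s_*)$.

We apply Lemma~\ref{lem:good} over the ring $\R[[a,b]]$, with $\lambda=(s,t)$ and $G=(\sigma(a,t),\tau(b,s))$. Put
\[
\Delta=\det({\rm Id}-\partial_\lambda G)=\det({\rm Id}-\partial_t\sigma\,\partial_s\tau),\qquad H=\alpha\beta\Delta.
\]
By \eqref{eq:vanish}, all coefficients of $G$ lie in the maximal ideal $\mathfrak m$ of $\R[[a,b]]$. The coefficient of $w^k$ in $\lambda(w)$, and on both sides of Lemma~\ref{lem:good}, therefore lies in $\mathfrak m^{|k|}$. So we may set $w=(1,\dots,1)$. Then $\lambda(w)$ becomes the unique solution of $\lambda=G(\lambda)$ with entries in $\mathfrak m$, which is the Taylor series of $(s_*,t_*)$. The determinant cancels the factor $\Delta$ in $H$, and we obtain the formal identity
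\[
Z(a,b)=\sum_{j\in\N^I}\sum_{k\in\N^J}[s^jt^k]\ \alpha(a,t)\,\beta(b,s)\,\Delta\,\sigma(a,t)^j\,\tau(b,s)^k.
\]
By the expansion in principal minors and the Cauchy--Binet formula,
\[
\Delta=\sum_{P\subseteq I,\ Q\subseteq J,\ |P|=|Q|}(-1)^{|P|}\det(\partial_t\sigma)_{PQ}\,\det(\partial_s\tau)_{QP}.
\]
Every factor now depends either on $(a,t)$ or on $(b,s)$. Hence
\[
Z(a,b)=\sum_{j,k,P,Q}(-1)^{|P|}\Big([t^k]\,\alpha\,\sigma^j\det(\partial_t\sigma)_{PQ}\Big)\Big([s^j]\,\beta\,\tau^k\det(\partial_s\tau)_{QP}\Big).
\]
The first bracket is a series in $a$ alone, and by \eqref{eq:vanish} it vanishes to order at least $|j|$. The second is a series in $b$ alone, and it vanishes to order at least $|k|$. So only terms with $|j|,|k|\le p$ contribute to the Taylor block, and each contributes a matrix of rank at most one. There are $\binom{2\rho}{\rho}$ pairs $(P,Q)$ and $\binom{p+\rho}{\rho}^2$ such pairs $(j,k)$. The last inequality follows from $\binom{2\rho}{\rho}\le4^\rho$ and $\binom n\rho\le(en/\rho)^\rho$.
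\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

We identify the pixel values $1,2$ with the bits $0,1$. Let $W$ be a symmetric channel with a uniform input bit $y$, and let $\pi$ be the posterior probability of $y=1$. Write $I(W)$ for the mutual information in bits, and put
\[
\beta(W)=2\,\E\sqrt{\pi(1-\pi)},\qquad\gamma(W)=\sqrt{1-\beta(W)^2}.
\]
The Bhattacharyya parameter $\beta$ does not decrease when the output is degraded.

The channel $W^+$ sends $(y,y)$ through two independent copies of $W$. The channel $W^-$ sends $(y\oplus\xi,\xi)$, where $\xi$ is a fresh uniform bit. With $\beta=\beta(W)$ and $\gamma=\gamma(W)$, we use the following facts from \cite{Arikan}; the bound on $\gamma(W^-)$ is from \cite{Korada}:
\begin{equation}\label{eq:polar}
\begin{gathered}
I(W^+)+I(W^-)=2I(W),\qquad1-\log_2(1+\beta)\le I(W)\le\gamma,\\
\beta(W^+)=\beta^2,\qquad\beta(W^-)\le2\beta-\beta^2,\qquad\gamma(W^-)\le\gamma^2.
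\end{gathered}
\end{equation}
For a word $w\in\{+,-\}^n$, let $W^w$ be the result of applying its letters in order. Equivalently, $y$ is broadcast down a binary tree of height $n$, with one of the two rules at each layer, and the leaves are observed through $W$. We call this broadcast the \emph{$w$-encoding} of $y$. It is a two-state GHM, and its noiseless leaves determine $y$.

\begin{lemma}[Separating two channels]\label{lem:polar}
There is a universal $\lambda\in[2^{-1/2},1)$ with the following property. If $I(W_1)-I(W_0)\ge20\lambda^h$, then some word $w$ of length $3h$ satisfies
\[
\beta(W_1^w)\le4^{-2^h},\qquad\gamma(W_0^w)\le4^{-2^h}.
\]
\end{lemma}

\begin{proof}
Put $\Phi=\sqrt\beta\,\gamma$. By \eqref{eq:polar},
\[
\Phi(W^+)=\Phi(W)\sqrt{\beta(1+\beta^2)},\qquad\Phi(W^-)\le\Phi(W)\sqrt{(2-\beta)(1-\beta^2)}.
\]
The two expressions under the roots sum to $2-2\beta^2(1-\beta)$. So the average of the roots is below one for $\beta\in(0,1)$, and it equals $2^{-1/2}$ at both endpoints. Let $\lambda<1$ be its maximum over $[0,1]$. For a uniform word $w$ of length $h$, we have $\E\,\Phi(W^w)\le\lambda^h$ and $\E\,I(W^w)=I(W)$.

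If $\beta>1/8$, then $I\le\gamma\le3\Phi$. If $\gamma>1/8$, then $1-I\le2\sqrt\beta\le16\Phi$. Hence
\[
\P\big(\beta(W_1^w)\le1/8\big)\ge I(W_1)-3\lambda^h,\qquad\P\big(\gamma(W_0^w)\le1/8\big)\ge1-I(W_0)-16\lambda^h.
\]
These probabilities sum to more than one, so some word satisfies both conditions.

Since $\gamma(W^+)\le\sqrt2\,\gamma(W)$, appending the letters $+-$ replaces $\beta$ and $\gamma$ by numbers at most $2\beta^2$ and $2\gamma^2$. Thus $2\beta$ and $2\gamma$ are at most squared. Appending these letters $h$ times proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\textbf{Step 1. The construction.} Put $h=\lfloor L/4\rfloor$, $k=\lfloor\lambda^{-h}/20\rfloor$ and $\varepsilon=4^{-2^h}$. Then $\varepsilon\le2^{-d^{1/4}}$, and $k\ge d^{2c}$ for some $c>0$ and all large $d$.

Let $W_t$ be the channel $x\mapsto tx+\sqrt t\,g$, with $W_\infty$ noiseless. The channel $W_t$ is a degradation of $W_{t'}$ when $t<t'$, and $I(W_t)$ increases continuously from $0$ to $1$. Choose $0=t_0<t_1<\dots<t_k=\infty$ with $I(W_{t_j})=j/k$. Lemma~\ref{lem:polar} and monotonicity give words $w_1,\dots,w_k$ of length $3h$ such that
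\begin{equation}\label{eq:windows}
\gamma(W_t^{w_i})\le\varepsilon\quad\text{for }t\le t_{i-1},\qquad\beta(W_t^{w_i})\le\varepsilon\quad\text{for }t\ge t_i.
\end{equation}

Each half of the tree contains at least $2^{h-1}\ge k$ subtrees of height $3h$. Draw independent uniform bits $y_1,\dots,y_k$. Place a $w_i$-encoding of $y_i$ in the $i$th subtree of each half, independently given the bits, and make all remaining pixels constant. This defines $\mu$.

For $t\in(t_{j-1},t_j]$, define $\nu_t$ in the same way, except that for $i\ne j$ the two halves use independent uniform bits in place of the shared $y_i$. Only $y_j$ has to be passed down from the root, so $\nu_t$ is a two-state GHM.

\medskip\noindent\textbf{Step 2. The denoisers are close.} Both distributions are products over the $k$ pairs of subtrees. Their denoisers agree on pair $j$ and on the constant pixels. Consider a pixel in a subtree of pair $i\ne j$. Under $\mu$, let $\pi'$ be the posterior probability of $y_i=1$ given the observations in this subtree. Let $\pi$ be the same probability given both subtrees of the pair.

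At this pixel, the two denoisers are mixtures of the same two numbers in $[1,2]$, namely the posterior means given $y_i$ and the observations in the subtree. The weights are $\pi$ for $\mu$ and $\pi'$ for $\nu_t$. So the denoisers differ by at most $|\pi-\pi'|$. Note that $\pi'$ is the conditional expectation of $\pi$ given the subtree's observations.

Let $\beta$ and $\gamma$ be the parameters of $W_t^{w_i}$. If $i<j$, then \eqref{eq:windows} gives
\[
\E(\pi-\pi')^2\le\E(y_i-\pi')^2=\E\,\pi'(1-\pi')\le\beta\le\varepsilon.
\]
If $i>j$, we use $2\,\E\sqrt{\pi(1-\pi)}=\beta^2$, Jensen's inequality and \eqref{eq:windows} to get
\[
\E(\pi-\pi')^2\le\E(\pi-\tfrac12)^2\le\tfrac14(1-\beta^4)\le\tfrac12\gamma^2\le\varepsilon.
\]
Averaging over the pixels proves (a).

\medskip\noindent\textbf{Step 3. The distribution is far from low rank.} Put $N=2^k$. On the support of $\mu$, each half of the image determines $(y_1,\dots,y_k)$. Extend these two decoding maps arbitrarily to all configurations. They push $\mu$ forward to the $N\times N$ matrix ${\rm Id}/N$. They push a signed GHM $\nu$ with $R$ states forward to a matrix $M$ of rank at most $R$.

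Let $\Pi$ be the orthogonal projection onto $\ker M$. Its entries have absolute value at most one, so
\[
1-\frac RN\le{\rm trace}\big(({\rm Id}/N-M)\Pi\big)\le\sum_{i,j}\big|({\rm Id}/N-M)_{ij}\big|\le2\,\TV(\mu,\nu).
\]
For large $d$ we have $\exp(d^c)\le N/2$, which proves (b).
\end{proof}

\end{document}
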